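# Classification Under Estimated Ambiguity: When Does Average-$K$ Stay Better Than Top-$K$?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier can return the $K$ best-scored labels of every input (*top-$K$*), or threshold all scores so that $K$ labels are returned on average (*average-$K$*). With exact class probabilities, the second rule cannot lose. Lorieul, Joly and Shasha observed that it kept winning with estimated probabilities, even poor ones. We ask whether this observation is a theorem. At a single $K$ it is not: when the probabilities of $C$ classes are estimated from $m$ labels per input, average-$K$ can lose order $\sqrt{C/m}$, which is all that the known regret bound allows. We show that these losses cancel across budgets. Averaged over $K=1,\dots,C$, the worst-case loss is exactly of order $C/m+1/\sqrt{Cm}$ for $m\ge C$ and large $C$. For additive noise with characteristic function $\varphi$, the area under the average-$K$ error curve never exceeds that of top-$K$ if and only if $|\varphi(\omega)|^2/\omega$ is nonincreasing. Gaussian noise passes this test and uniform noise fails it. We also treat weights that favor small budgets, and nearest neighbor estimates.

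## 1. Introduction

Suppose that each image in a collection is shown to a few annotators, and that their votes are used to shortlist candidate labels. We can give every image a list of length $K$. We can also spend the same total budget unevenly, keeping the labels with the most votes wherever they occur.

Lorieul, Joly and Shasha (2021) compared these two strategies, top-$K$ and average-$K$. For known class probabilities, they characterized when the second is strictly better. For estimated probabilities, there is a reason to expect the opposite outcome. Average-$K$ optimizes a noisy objective over a larger family of decisions, so it has more opportunities to select noise. Their experiments showed no such effect. Average-$K$ won throughout, and its lead grew as the training set shrank.

This paper identifies a mechanism that protects average-$K$. Estimation noise can hurt it at a given budget. Once errors are summed over budgets, however, the comparison becomes a quadratic form in the difference between the probability profiles of two random inputs. For many estimators this form is nonnegative, or nearly so, however inaccurate the estimates are.

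We first derive the quadratic form and give two examples. We then determine the additive noise laws for which it is nonnegative, and find the exact order of the worst case for vote frequencies. We end with weighted budgets and nearest neighbor rules.

## 2. Related Work

*Set-valued classification* under an average size constraint was studied by Denis and Hebiri (2017). Chzhen, Denis and Hebiri (2021) obtained minimax rates, and Chzhen et al. (2021) survey the field. These results compare an estimated classifier with its own Bayes classifier. The closest result to ours is the plug-in regret bound of Lorieul et al. (2021, Section 7.1). It implies that average-$K$ loses at most the $\ell_1$ estimation error against top-$K$. Garcin et al. (2023) point to the lack of finite-sample guarantees and propose a training loss, which they evaluate empirically.

*Pooled selection versus quotas* has been studied in algorithmic fairness. Emelianov et al. (2020) show that quotas can beat a common threshold when groups have different noise variances. Modrzejewski and Radzikowski (2026) study prompt-dependent offsets in reward models, which affect pooled selection only. Some uniformity of the noise across inputs is therefore needed for any positive result.

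*Pairwise formulas* such as our Lemma 1 follow the usual interpretation of an area under a curve as a ranking probability. Without noise, our quadratic form is the Gini covariance of Dang et al. (2021), which is an energy distance (Székely and Rizzo, 2013). Its positivity in that case is known. To handle noise, we use identities of the type introduced by Good (1953), Robbins (1956) and Stein (1981). The concavity condition in Section 7.1 comes from the theory of $\Phi$-entropies (Latała and Oleszkiewicz, 2000).

We know of no earlier distribution-free comparison of the two *estimated* classifiers that improves on the regret bound.

## 3. From Known to Estimated Ambiguity

This section defines the classifiers, gives the two lemmas used throughout, and lists our results.

### 3.1 Plug-in Classifiers

A *problem* is the law of a pair $(X,Y)$ with $Y\in\{1,\dots,C\}$ and $C\ge2$. Write $\eta_k=\mathbb P[Y=k\mid X]$. The estimate $\hat\eta\in\mathbb R^C$ is a random vector, independent of $Y$ given $X$. Its error is
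$$\varepsilon=\mathbb E\|\hat\eta-\eta\|_1 .$$
Primes denote an independent copy of $(X,\eta,\hat\eta)$. The error rate of a set $S$ is $\mathcal E(S)=\mathbb P[Y\notin S]$. Ties between scores are broken by independent uniform marks, and $\operatorname{sgn}0=0$.

The top-$K$ set $\hat S_K$ contains the $K$ best-scored labels. For non-integer $K\in[0,C]$, it randomizes between the two neighboring sizes so as to have mean size $K$.

The average-$K$ set is $\hat{\mathscr S}_K=\{k:\kappa_k\le K\}$, where $\kappa_k$ is the expected number of labels of the independent copy that outrank label $k$. For a uniformly chosen $k$, the variable $\kappa_k$ is uniform on $[0,C]$. Thus $\hat{\mathscr S}_K$ is the threshold rule with $\mathbb E|\hat{\mathscr S}_K|=K$. The threshold is calibrated over both inputs and noise, as on a large test set whose items have independent estimation errors.

We study the estimated adaptive gain, its mean and its integral:
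$$\hat\Delta_K=\mathcal E(\hat S_K)-\mathcal E(\hat{\mathscr S}_K),\qquad
\bar\Delta=\frac1C\sum_{K=1}^C\hat\Delta_K,\qquad
\Gamma=\int_0^C\hat\Delta_K\,dK .$$
The *mean gain* $\bar\Delta$ is the difference between the two summary errors defined by Lorieul et al. (2021, Section 8.2). The *integrated gain* $\Gamma$ is the signed area between the two error curves.

Let $\mathscr S_K^*$ and $\Delta_K\ge0$ be the average-$K$ set and the gain for $\hat\eta=\eta$. The plug-in regret bound $\mathcal E(\hat{\mathscr S}_K)-\mathcal E(\mathscr S_K^*)\le\varepsilon$ gives
$$\hat\Delta_K\ge-\varepsilon\quad\text{and}\quad\bar\Delta\ge-\varepsilon. \tag{1}$$
We also use the standard regret identity. If $\mathbb E\,\#\{k:\eta_k>\lambda\}=K$, then
$$\mathcal E(\hat{\mathscr S}_K)-\mathcal E(\mathscr S_K^*)
=\sum_k\mathbb E\big[(\eta_k-\lambda)(\mathbb 1_{\eta_k>\lambda}-\mathbb 1_{k\in\hat{\mathscr S}_K})\big], \tag{2}$$
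because both sets have mean size $K$. Every term of this sum is nonnegative.

### 3.2 Summing Over Budgets

**Lemma 1 (Pairwise formula).** *For every problem and every estimate,*
$$4\Gamma=\sum_{k,l}\mathbb E\big[(\eta_k-\eta_l')\operatorname{sgn}(\hat\eta_k-\hat\eta_l')\big]
-\sum_{k,l}\mathbb E\big[(\eta_k-\eta_l)\operatorname{sgn}(\hat\eta_k-\hat\eta_l)\big].$$

*Proof.* Average-$K$ misses label $k$ exactly when $K<\kappa_k$. Hence
$$\int_0^C\mathcal E(\hat{\mathscr S}_K)\,dK=\mathbb E\kappa_Y=\frac12\sum_{k,l}\mathbb E\big[\eta_k\big(1-\operatorname{sgn}(\hat\eta_k-\hat\eta_l')\big)\big].$$
Top-$K$ misses a label of rank $j$ over budgets of expected total length $j-\frac12$. Its integrated error is therefore the same expression without the prime. Subtract the two expressions, and symmetrize each sum by exchanging the two compared labels. ∎

We call the two sums the *cross sum* and the *within sum*. For a symmetric kernel $\psi$ and a signed measure $\nu$, write $\psi[\nu]=\iint\psi\,d\nu\,d\nu$. Suppose that, given the inputs, every term of both sums has expectation $\psi(p,q)$, where $p,q$ are the two true probabilities involved. Then
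$$\Gamma=-\tfrac18\,\mathbb E\,\psi[\nu],\qquad \nu=\sum_k\delta_{\eta_k}-\sum_k\delta_{\eta_k'}. \tag{3}$$
The kernel is *conditionally negative definite* if $\psi[\nu]\le0$ for every finitely supported $\nu$ of total mass zero.

To pass from the integral to the mean, let $N_s=\#\{k:\hat\eta_k>s\}$ and $G_s=\mathbb E[N_s\mid X]$.

**Lemma 2 (Integer budgets).** *If $\varepsilon<\infty$, then $C\bar\Delta\le\Gamma+\varepsilon/2$. If, in addition, the indicators $\mathbb 1_{\hat\eta_k>s}$ are pairwise nonpositively correlated given $X$ for every $s$, then*
$$C\bar\Delta\ge\Gamma-V-\varepsilon,\qquad V=\frac12\int_{\mathbb R}\operatorname{Var}(G_s)\,ds .$$

*Proof.* Define the *apparent gain*, which treats the scores as true probabilities:
$$\Delta^{\rm app}_K=\mathbb E\sum_{k\in\hat{\mathscr S}_K}\hat\eta_k-\mathbb E\sum_{k\in\hat S_K}\hat\eta_k
=\int_{\mathbb R}\big(\min(\mathbb EN_s,K)-\mathbb E\min(N_s,K)\big)\,ds\ \ge0. \tag{4}$$
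The second equality counts the selected labels whose score exceeds $s$. Since $\int_0^C\min(n,K)\,dK=Cn-n^2/2$, its integral is
$$\Gamma^{\rm app}=\int_0^C\Delta_K^{\rm app}\,dK=\frac12\int\operatorname{Var}(N_s)\,ds .$$

For a function $F$ on $[0,C]$, let $R(F)$ be its trapezoidal sum at the integers minus its integral. Then $|R(F)|$ is at most half the total variation of $F$. Also, $R(F)\le0$ for concave $F$, and $R(F)=0$ if $F$ is linear between integers, as all top-$K$ curves are.

Put $O_K=\mathbb E\sum_{k\in\hat{\mathscr S}_K}(\hat\eta_k-\eta_k)$. Since $\hat\Delta_0=\hat\Delta_C=0$,
$$C\bar\Delta-\Gamma=R(\hat\Delta)=R(\Delta^{\rm app})-R(O).$$
The sets $\hat{\mathscr S}_K$ are nested, so $|R(O)|\le\varepsilon/2$. By (4), $-\Gamma^{\rm app}\le R(\Delta^{\rm app})\le0$. This proves the upper bound and gives $C\bar\Delta\ge\Gamma-\Gamma^{\rm app}-\varepsilon/2$.

Finally, let $p_k(s)=\mathbb P[\hat\eta_k>s\mid X]$. The correlation assumption gives
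$$\operatorname{Var}(N_s)\le\operatorname{Var}(G_s)+\mathbb E\sum_kp_k(s)(1-p_k(s)).$$
Moreover,
$$\int p_k(1-p_k)\le\int_{-\infty}^{\eta_k}(1-p_k)+\int_{\eta_k}^\infty p_k=\mathbb E\big[|\hat\eta_k-\eta_k|\bigm| X\big].$$
Hence $\Gamma^{\rm app}\le V+\varepsilon/2$. ∎

**Remark (Finite test sets).** Algorithm 1 of Lorieul et al. (2021) keeps the $NK$ highest scores among $N$ test inputs. Take i.i.d. test inputs with independent noise, and break ties at random. A fraction $1/N$ of the comparisons in Lemma 1 then take place within one input, so both $\Gamma$ and $\Gamma^{\rm app}$ are multiplied by $1-1/N$. The sets are still nested and the apparent gain is still nonnegative. The lower bounds on $\Gamma$ and $\bar\Delta$ in Sections 5 and 6 therefore hold for every $N$.

### 3.3 Contributions

We answer four questions.

1. *Can (1) be improved at a single budget?* Only by a constant factor (Section 4).
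2. *Which additive noise laws guarantee $\Gamma\ge0$ for all problems?* Theorem 3 gives a necessary and sufficient condition.
3. *How negative can the mean gain be for label frequencies?* Theorem 5 gives the exact order $C/m+1/\sqrt{Cm}$, where (1) gives $\sqrt{C/m}$.
4. *Does the cancellation extend to other weights and other learners?* Theorem 6 covers weights such as $1/K$ under Gaussian noise. Theorem 7 covers nearest neighbor estimates.

## 4. Introductory Examples

Two examples show which guarantees are possible. Let $\Phi$ be the standard normal distribution function.

**Example 1 (A large loss at one budget).** Let $C=5K$ and $\lambda=1/(3K)$. There are two equally likely types of input.

- The first has $K$ classes of probability $\lambda+\sigma$ and $4K$ classes of probability $\lambda/2-\sigma/4$.
- The second has $K$ classes of probability $2\lambda+\sigma$, $K$ classes of probability $\lambda-\sigma$, and $3K$ classes of probability zero.

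Use the frequencies of $m$ labels as estimates. Set $\sigma=\sqrt{\lambda(1-\lambda)/m}$ and let $m\to\infty$. Each input has exactly $K$ probabilities above $\lambda$, so $\Delta_K=0$. Top-$K$ has exponentially small regret, because the relevant gap within each input stays bounded away from zero.

Average-$K$ must separate $\lambda+\sigma$ from $\lambda-\sigma$ across inputs. These values are two standard deviations apart. Under any common threshold, their inclusion probabilities satisfy $\pi_+-\pi_-\le1-2\Phi(-1)+o(1)$. By (2),
$$\hat\Delta_K\le-(\Phi(-1)-o(1))\,K\sigma,\qquad K\sigma\asymp\sqrt{C/m}.$$
Since $\varepsilon\le\sqrt{C/m}$, the first bound in (1) has the right order. The same loss occurs under additive Gaussian noise of standard deviation $\sigma\to0$.

**Example 2 (Exact cancellation).** Let every input have $\eta=(\frac12+\sigma,\frac12-\sigma)$, and add independent Gaussian noise of standard deviation $\sigma$. Top-1 has regret $2\sigma\Phi(-\sqrt2)$. Average-1 thresholds at $\frac12$ and has the larger regret $2\sigma\Phi(-1)$.

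Nevertheless, $\nu=0$ in (3), so $\Gamma=0$. The loss near $K=1$ is exactly recovered at the other fractional budgets. Thus we can hope for $\Gamma\ge0$, but for $\bar\Delta$ we must allow a loss of order $\varepsilon/C$, the noise of one label.

## 5. When Is Estimated Average-$K$ Never Worse?

In this section, $\hat\eta_k=\eta_k+\sigma\xi_k$. The $\xi_k$ are i.i.d., independent of $(X,Y)$, and have characteristic function $\varphi$.

### 5.1 A Characterization of the Noise

**Theorem 3.** *The following statements are equivalent.*

1. *$\Gamma\ge0$ for every number of classes, every problem and every $\sigma>0$.*
2. *The function $a(\omega)=|\varphi(\omega)|^2/\omega$ is nonincreasing on $(0,\infty)$.*

*When they hold, let $\rho$ be the positive measure $-da$. Then*
$$\Gamma=\frac{\sigma}{2\pi}\int_0^\infty\operatorname{Var}\Big(\sum_ke^{i\omega\eta_k/\sigma}\Big)\,d\rho(\omega), \tag{5}$$
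*where $\operatorname{Var}Z=\mathbb E|Z-\mathbb EZ|^2$.*

**Corollary 4.** *Assume $0<\mathbb E|\xi_1|<\infty$. If $|\varphi|$ is nonincreasing on $(0,\infty)$, then $\bar\Delta\ge-\varepsilon/C$ for every problem and every $\sigma$. If statement 2 fails, there is $c>0$ such that, for arbitrarily large $C$, some problem and some $\sigma$ give $\bar\Delta\le-c\varepsilon$.*

### 5.2 Discussion of Theorem 3: The Shape of the Noise

The condition does not involve the noise level. It holds for every self-decomposable law, because such a law satisfies $|\varphi(\omega)|\le|\varphi(t\omega)|$ for $0<t<1$. This covers Gaussian, stable, Laplace, logistic, Gumbel and Student noise. For the integrable laws in this list, Corollary 4 improves the bound (1) on the mean gain by a factor $C$.

Uniform noise fails the condition, because its characteristic function has isolated zeros. In that case (1) has the right order even for the mean gain. Thus unbiasedness, symmetry and log-concavity together do not protect average-$K$.

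For Gaussian noise, $\Gamma$ remains nonnegative if the scores are recentered to sum to one. Recentering leaves the within sum unchanged. It reduces the noise variance in every cross comparison, so the cross sum can only increase.

### 5.3 Proofs of Theorem 3 and Corollary 4

Let $D=\xi_1-\xi_2$ and $h(t)=t\,\mathbb E\operatorname{sgn}(t+D)$. The function $h$ is even, $0\le h(t)\le|t|$, and $h(t)\sim|t|$ at infinity. Equation (3) holds with $\psi(p,q)=\sigma h((p-q)/\sigma)$. The Dirichlet integral gives the inversion formula
$$\mathbb E\operatorname{sgn}(t+D)=\lim_{\delta\to0}\frac2\pi\int_\delta^{1/\delta}\sin(t\omega)\,a(\omega)\,d\omega, \tag{6}$$
and the truncated integrals are bounded uniformly in $t$ and $\delta$.

*Proof of 2 ⇒ 1.* Multiply (6) by $t$ and integrate by parts. The boundary terms $(1-\cos t\omega)a(\omega)$ vanish at both ends, since $a(\omega)\le1/\omega$. Hence
$$h(t)=\frac2\pi\int_0^\infty(1-\cos t\omega)\,d\rho(\omega). \tag{7}$$
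For $\nu$ of total mass zero, it follows that
$$-\psi[\nu]=\frac{2\sigma}\pi\int_0^\infty\Big|\int e^{i\omega p/\sigma}\,d\nu(p)\Big|^2d\rho(\omega).$$
Substitution in (3) gives (5).

*Proof of 1 ⇒ 2.* We first show that the kernel $h(t-t')$ is conditionally negative definite. Suppose not. By rational approximation and scaling, there is $\mu=\sum_ic_i\delta_{t_i}$ with integer coefficients, $\sum_ic_i=0$ and $h[\mu]>0$. Put $b=\sum_ic_i^+=\sum_ic_i^-$ and $C=jb+1$.

Define two equally likely types of input, indexed by $\pm$. Type $\pm$ has $jc_i^\pm$ classes of probability $1/C+\sigma t_i$ for each $i$. Its last class has probability $1/C+\sigma T_\pm$, where $T_\pm=-j\sum_ic_i^\pm t_i$. For each $j$, these are probability vectors when $\sigma$ is small enough. Equation (3) gives
$$\Gamma=-\frac\sigma{16}\,h\big[j\mu+\delta_{T_+}-\delta_{T_-}\big].$$
Since $\mu$ has mass zero and $h(t)\sim|t|$, we have $\int h(t-T_\pm)\,d\mu(t)=o(j)$. Also $h(T_+-T_-)=O(j)$. Therefore
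$$\Gamma=-\frac\sigma{16}\big(j^2h[\mu]+o(j^2)\big), \tag{8}$$
which is negative for large $j$. This contradicts statement 1.

We now use the Schoenberg and Lévy–Khintchine theorems (Schoenberg, 1938; Sato, 1999). They state that an even, conditionally negative definite function that vanishes and is continuous at zero has the form
$$\beta t^2+\frac2\pi\int_0^\infty(1-\cos t\omega)\,d\rho(\omega),$$
where $\beta\ge0$, $\rho\ge0$ and $\int\min(1,\omega^2)\,d\rho<\infty$. Here $\beta=0$ because $h(t)\le|t|$. Thus (7) holds for some positive measure $\rho$.

To identify this measure, take $v\in C_c^\infty(0,\infty)$. Let $u$ be the odd Schwartz function with $\int u(t)\sin(t\omega)\,dt=v(\omega)$ for $\omega>0$. By (6) and dominated convergence,
$$\int u(t)\frac{h(t)}t\,dt=\frac2\pi\int_0^\infty v(\omega)a(\omega)\,d\omega .$$
By (7) and $(1-\cos t\omega)/t=\int_0^\omega\sin(ts)\,ds$, the same integral equals
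$$\frac2\pi\int_0^\infty v(\omega)\,\rho((\omega,\infty))\,d\omega .$$
Fubini's theorem applies because $\int|u(t)|h(t)/|t|\,dt\le\int|u|$. Hence $a(\omega)=\rho((\omega,\infty))$ almost everywhere. As $a$ is continuous, it is nonincreasing. ∎

*Proof of Corollary 4.* Plancherel's theorem, applied to $s\mapsto G_s-\mathbb EG_s$, gives
$$V=\frac\sigma{2\pi}\int_0^\infty\operatorname{Var}\Big(\sum_ke^{i\omega\eta_k/\sigma}\Big)\frac{|\varphi(\omega)|^2}{\omega^2}\,d\omega .$$
If $|\varphi|$ is nonincreasing, then $d\rho\ge|\varphi|^2\omega^{-2}d\omega$. Thus $\Gamma\ge V$, and Lemma 2 gives the first claim. The second follows from (8), the upper bound of Lemma 2, and $\varepsilon=C\sigma\mathbb E|\xi_1|$. ∎

## 6. Quantifying the Worst Case for Label Frequencies

We now return to the annotators. Given $X$, the vector $m\hat\eta$ is multinomial with parameters $m$ and $\eta$. The errors are discrete and dependent, and their variance depends on $\eta$, so Theorem 3 does not apply.

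### 6.1 A Sharp Bound on the Mean Gain

**Theorem 5.**

*(i) For every $C$, every $m$ and every problem,*
$$\bar\Delta\ \ge\ -\frac{C}{4(m+1)}-\frac1{\sqrt{Cm}} .$$

*(ii) There are absolute constants $c>0$ and $C_0$ such that, whenever $m\ge C\ge C_0$, some problem with at most two types of input satisfies*
$$\bar\Delta\ \le\ -c\Big(\frac Cm+\frac1{\sqrt{Cm}}\Big).$$

For $m\le C^3$, the worst mean loss is of the order of the square of the single-budget rate $\sqrt{C/m}$. For larger $m$, it is smaller than that rate by a factor $C$. To guarantee a mean loss below $\delta$, order $C/\delta+1/(C\delta^2)$ labels per input suffice, where (1) requires $C/\delta^2$.

The two terms have different origins. The term $1/\sqrt{Cm}$ is the integer effect of Example 2. The term $C/m$ comes from the discreteness of the counts. It appears when the expected count histograms of two inputs differ with alternating signs, which can make even $\Gamma$ negative. We have not optimized the constants in (ii), and our construction needs a very large $C_0$.

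### 6.2 Proof of the Guarantee

Let $\psi(p,q)=(p-q)\,\mathbb E\operatorname{sgn}(B_p-B_q)$, where $B_p$ and $B_q$ are independent binomial variables with $m$ trials.

*Step 1: dependence within an input helps average-$K$.* Fix two distinct classes with probabilities $p\ge q$. For $0\le t\le pq$, let $W_m$ be a sum of $m$ independent steps. The steps equal $1,-1,0$ with probabilities $p-t$, $q-t$ and $1-p-q+2t$.

At $t=0$, $W_m$ is the difference of the two multinomial counts. At $t=pq$, it has the law of $B_p-B_q$. Differentiating one step at a time gives
$$\frac d{dt}\mathbb E\operatorname{sgn}W_m=m\big(\mathbb P[W_{m-1}=1]-\mathbb P[W_{m-1}=-1]\big)\ge0 .$$
The inequality follows by reflecting paths, since $p-t\ge q-t$. Thus every within term of Lemma 1 is at most $\psi(p,q)$, and every cross term equals it. With $\nu$ as in (3),
$$\Gamma\ge-\tfrac18\,\mathbb E\,\psi[\nu]. \tag{9}$$

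*Step 2: a sum of squares.* We express $\psi[\nu]$ through samples with one additional label. Put $M=m+1$ and
$$a_r=\int\binom Mrp^r(1-p)^{M-r}\,d\nu(p),\qquad A_r=\sum_{s\ge r}a_s,\qquad g_r=\int\mathbb P[B_p\ge r]\,d\nu(p).$$
Let $u_r=\frac rMa_r$ and $v_r=a_r-u_r$. Conditioning on the last of the $M$ trials gives
$$u_r=\int p\,\mathbb P[B_p=r-1]\,d\nu(p),\qquad g_r=A_r-u_r=A_{r+1}+v_r .$$
Since $\nu$ has mass zero, $\int\mathbb E\operatorname{sgn}(B_q-r+1)\,d\nu(q)=g_{r-1}+g_r$. Consequently,
$$-\tfrac12\psi[\nu]=\sum_{r=1}^Mu_r(g_{r-1}+g_r)
=\sum_{r=1}^Mu_r(A_r+A_{r+1})+\sum_{r=1}^Mu_r(v_{r-1}+v_r). \tag{10}$$
The first sum on the right is
$$\frac1M\sum_{r=1}^Mr(A_r^2-A_{r+1}^2)=\frac1M\sum_{r=1}^MA_r^2 .$$
For the second, put $d_r=r(M+1-r)$. Its $r$th term is $M^{-2}\big(d_ra_ra_{r-1}+r(M-r)a_r^2\big)$. Using $d_r+d_{r+1}=2r(M-r)+M$ to complete the squares, we obtain
$$-\tfrac12\psi[\nu]=\frac1M\sum_{r=1}^MA_r^2+\frac1{2M^2}\sum_{r=1}^Md_r(a_{r-1}+a_r)^2-\frac1{2M}\sum_{r=0}^Ma_r^2 .$$
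The sequence $(a_r)$ is the difference of two nonnegative sequences, each with sum $C$. Hence $\sum_ra_r^2\le2C^2$, and (9) gives
$$\Gamma\ge\frac1{4M}\,\mathbb E\sum_{r=1}^MA_r^2-\frac{C^2}{4M}. \tag{11}$$

*Step 3: integer budgets.* Given one multinomial count, any other count is stochastically decreasing in its value. The correlation assumption of Lemma 2 therefore holds.

We have $g_r=(1-\frac rM)A_r+\frac rMA_{r+1}$. By convexity, $\sum_{r=1}^mg_r^2\le\frac mM\sum_{r=1}^MA_r^2$. Thus
$$V=\frac1{4m}\,\mathbb E\sum_{r=1}^mg_r^2\le\frac1{4M}\,\mathbb E\sum_{r=1}^MA_r^2 .$$
Lemma 2 and (11) give $C\bar\Delta\ge-C^2/(4M)-\varepsilon$. Finally, $\varepsilon\le\mathbb E\sum_k\sqrt{\eta_k/m}\le\sqrt{C/m}$. ∎

### 6.3 Proof of Sharpness

*Step 1: a bad direction for Poisson counts.* Let $\psi_\infty(\theta,\theta')=(\theta-\theta')\,\mathbb E\operatorname{sgn}(P_\theta-P_{\theta'})$, for independent Poisson variables with these means. For a finitely supported $\mu$ of mass zero, now put
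$$a_r=\int e^{-\theta}\frac{\theta^r}{r!}\,d\mu(\theta),\qquad A_r=\sum_{s\ge r}a_s .$$
The computation leading to the first equality in (10) gives
$$-\tfrac12\psi_\infty[\mu]=Q(a):=\sum_{r\ge1}r\,a_r(A_{r-1}+A_r).$$
Consider the sequence $a^\circ=(-5,9,-7,5,-3,1,0,\dots)$, indexed from zero. Its tail sums are $(0,5,-4,3,-2,1,0,\dots)$, so
$$Q(a^\circ)=45-14-15-12-5=-1 .$$

To approximate it by a signed Poisson mixture, let $P(z)=\sum_ra_r^\circ z^r$. For a positive integer $L$, expand
$$P\big(1+L(e^{(z-1)/L}-1)\big)=\sum_{i=0}^5c_i\,e^{(z-1)i/L}.$$
The $c_i$ are integers, and their sum is $P(1)=0$. This function generates the sequence $(a_r)$ of the measure $\mu=\sum_ic_i\delta_{i/L}$. As $L\to\infty$, it converges to $P$ uniformly on $|z|\le2$. Cauchy's estimates give $\sup_r2^r|a_r-a_r^\circ|\to0$, so $Q(a)\to-1$. Fix $L\ge20$ such that $\psi_\infty[\mu]\ge1$.

*Step 2: the term $C/m$.* Let $b=\sum_ic_i^+$ and $j=\lfloor(C-1)/b\rfloor$. Define two equally likely types of input. Type $\pm$ has $jc_i^\pm$ classes of probability $i/(Lm)$ for each $i$, and $C-1-jb$ further classes of probability zero. Call these $C-1$ classes *small*. One *large* class takes the remaining mass, which is at least $3/4$ because $m\ge C$.

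We evaluate Lemma 1 as $C\to\infty$, uniformly in $m\ge C$.

- For two small classes, the counts converge to independent Poisson variables, both within and across inputs. Only finitely many pairs of means occur. These pairs therefore contribute $-j^2\psi_\infty[\mu]/(4m)+o(C^2/m)$.
- For a large and a small class, the estimated order is correct except with probability at most $2e^{-m/8}$, by Hoeffding's inequality. With the correct signs, the cross and within contributions have equal expectations. The remainder is $O(Ce^{-m/8})$.
- The comparison of the two large classes contributes $O(C/m)$.

Hence $\Gamma\le-j^2/(16m)+o(C^2/m)$. The small classes have total mass $O(C/m)$, so $\varepsilon=O(C/m)$. Lemma 2 now gives $\bar\Delta\le-c_1C/m$ for an absolute $c_1>0$, all sufficiently large $C$ and all $m\ge C$.

*Step 3: the term $1/\sqrt{Cm}$.* Let $J=\lfloor C/2\rfloor$ and
$$\lambda_j=\frac{J+j}{J(3J+1)},\qquad\sigma_j=\sqrt{\lambda_j/m},\qquad 1\le j\le J .$$
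Give every input the same probability vector. It consists of the *twins* $\lambda_j\pm\sigma_j$ and, if $C$ is odd, one zero. Then $\Delta_K=0$ for all $K$, so $\hat\Delta_K$ is the top-$K$ regret minus the average-$K$ regret.

We work in the limit $C\to\infty$ and $\tau:=m/C^3\to\infty$. Consecutive levels $\lambda_j$ are of order $C^{-2}$ apart, whereas $\sigma_j=o(C^{-2})$. Also,
$$\Sigma:=\sum_j\sigma_j\asymp\sqrt{C/m}=C^{-1}\tau^{-1/2}.$$

The sum of the top-$K$ errors over $K=1,\dots,C$ is the expected number of labels ranked above $Y$. The sum of the top-$K$ regrets is therefore
$$\sum_{\eta_k>\eta_l}(\eta_k-\eta_l)\,\mathbb P[l\text{ is ranked above }k].$$
By the Berry–Esseen theorem, the twins contribute $(2\Phi(-\sqrt2)+o(1))\Sigma$. For the other pairs, use the Chernoff bound
$$\mathbb P[\hat\eta_l\ge\hat\eta_k]\le\exp\big(-m(\sqrt{\eta_k}-\sqrt{\eta_l})^2\big).$$
For an absolute $c'>0$, all pairs that are $d\ge1$ levels apart contribute $O(C^{-1}d\,e^{-c'd^2\tau})$ in total. The zero class contributes $O(e^{-c'm/C})$. These contributions sum to $o(\Sigma)$.

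For average-$K$, take the budget $K=2(J-j)+1$, which separates the $j$th twins. Both are subject to the same threshold. By the Berry–Esseen theorem, their inclusion probabilities satisfy $\pi_+-\pi_-\le1-2\Phi(-1)+o(1)$, uniformly in $j$. By (2), the regret at this budget is at least
$$\sigma_j(1-\pi_++\pi_-)\ge(2\Phi(-1)-o(1))\,\sigma_j .$$
The regret at every other budget is nonnegative. Thus
$$C\bar\Delta\le-2\big(\Phi(-1)-\Phi(-\sqrt2)-o(1)\big)\Sigma .$$
So there are absolute $\tau_0,c_2>0$ such that $\bar\Delta\le-c_2/\sqrt{Cm}$ whenever $C$ is large and $m\ge\tau_0C^3$.

In that range, take the worse of the two constructions. If $m<\tau_0C^3$, then $1/\sqrt{Cm}\le\sqrt{\tau_0}\,C/m$, and Step 2 alone suffices. ∎

## 7. Other Weights and Other Learners

### 7.1 Emphasizing Small Budgets

With many classes, a uniform mean gives most of its weight to long lists. For Gaussian noise, the cancellation persists under weights proportional to $K^{-\alpha}$ with $0\le\alpha\le1$. The choice $\alpha=1$ gives roughly equal weight to each doubling of the budget.

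**Theorem 6.** *Let $\hat\eta_k=\eta_k+\sigma\xi_k$, where the $\xi_k$ are standard normal and independent of each other and of $(X,Y)$. Let $w:[1,\infty)\to(0,\infty)$ be such that $1/w$ is concave and $\sum_{K=1}^{C-1}w(K)=1$. Then, for every problem,*
$$\sum_{K=1}^{C-1}w(K)\hat\Delta_K\ \ge\ \sum_{K=1}^{C-1}w(K)\Delta_K^{\rm app}-2\sigma\big(\sqrt{2\log C}+1\big).$$

The apparent gains are nonnegative by (4). The weighted loss is therefore $O(\sigma\sqrt{\log C})$, although the loss at one budget can be of order $C\sigma$. The theorem also addresses the concern raised in the introduction. On weighted average, the selection bias of average-$K$ exceeds that of top-$K$ by at most $O(\sigma\sqrt{\log C})$, despite its larger family of decisions.

*Proof.* Let $f_k$ be the density of $\hat\eta_k$ given $X$, and put $f=\sum_kf_k=-\partial_sG_s$. Gaussian integration by parts gives
$$\mathbb E\big[(\hat\eta_k-\eta_k)\mathbb 1_{\hat\eta_k>s}\bigm| X\big]=\sigma^2f_k(s).$$
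The selection bias of average-$K$ is thus $O_K=\sigma^2I(K)$, where $I(\mathbb EG_s)=\mathbb Ef(s)\ge0$ and $I(0)=0$.

Top-$K$ selects $k$ when its score exceeds the $K$th largest of the other scores. Let $N_s^{kl}$ count the scores above $s$ other than those of $k$ and $l$. The selection bias of top-$K$ is then $\sigma^2D_K$, where
$$D_K=\mathbb E\int\sum_{k\ne l}f_k(s)f_l(s)\,\mathbb P[N_s^{kl}=K-1\mid X]\,ds .$$
Consequently,
$$\hat\Delta_K=\Delta_K^{\rm app}+\sigma^2\big(D_K-I(K)\big). \tag{12}$$

Since $1/w$ is positive and concave on a half-line, $w$ is nonincreasing and convex. Jensen's inequality gives
$$\sum_Kw(K)D_K\ge\mathbb E\int\Big(f^2-\sum_kf_k^2\Big)\,w(G_s+1)\,ds .$$
We have $\sum_kf_k^2\le f/(\sigma\sqrt{2\pi})$ and $\int f\,w(G_s+1)\,ds=\int_0^Cw(u+1)\,du\le2$. The subtracted term is thus at most $1/\sigma$. By the Cauchy–Schwarz inequality and the concavity of $1/w$,
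$$\mathbb E\big[f^2w(G_s+1)\big]\ge\frac{(\mathbb Ef)^2}{\mathbb E[1/w(G_s+1)]}\ge(\mathbb Ef)^2\,w(\mathbb EG_s+1).$$
Changing variables to $u=\mathbb EG_s$ yields
$$\sum_Kw(K)D_K\ge\int_0^CI(u)\,w(u+1)\,du-\frac1\sigma. \tag{13}$$

Put $t=\sqrt{2\log C}$. For $\max(0,K-2)\le u\le K$, the set $\hat{\mathscr S}_K\setminus\hat{\mathscr S}_u$ has mean size at most 2. Hence
$$\sigma\big(I(K)-I(u)\big)=\mathbb E\sum_{k\in\hat{\mathscr S}_K\setminus\hat{\mathscr S}_u}\xi_k\le2t+C\,\mathbb E(\xi_1-t)^+\le2t+1 .$$
For $K=1$, take $u=0$. For $K\ge2$, integrate over $u\in[K-2,K-1]$, where $w(K)\le w(u+1)$. This gives
$$\sum_Kw(K)I(K)\le\int_0^CI(u)\,w(u+1)\,du+\frac{2t+1}\sigma .$$
Combining this with (12) and (13) completes the proof. ∎

### 7.2 Nearest Neighbor Estimates

Our last result concerns a learner trained on $n$ i.i.d. pairs, with no assumed noise model. Suppose that $X$ has a density on $\mathbb R^d$, and fix an integer $r\ge1$. Let $T_k(x)$ be $n$ times the $\mathbb P_X$-mass of the smallest closed ball around $x$ that contains $r$ training points of class $k$. Set $T_k(x)=\infty$ if there is no such ball.

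The class-wise nearest neighbor estimate, in the spirit of Patrick and Fischer (1970), is $\hat\eta_k(x)=r/T_k(x)$. For fixed $r$ it is not consistent, so the bound (1) does not tend to zero.

For $p>0$, let $f_p(t)=p^rt^{r-1}e^{-pt}/(r-1)!$, with distribution function $F_p$. Set $f_0=F_0=0$.

**Theorem 7.** *Let $\Gamma_n$ be the integrated gain of the trained classifiers, averaged over the training sample. Then*
$$\lim_{n\to\infty}\Gamma_n=\int_0^\infty\Big[\operatorname{Var}\Big(\sum_kf_{\eta_k}(t)\Big)+\frac{r-1}{2t^2}\operatorname{Var}\Big(\sum_kF_{\eta_k}(t)\Big)\Big]dt .$$
*The limit is strictly positive unless the sorted vector $\eta(X)$ is almost surely constant.*

*Proof.* Apply Lemma 1 given the training sample, and then take expectations. For almost every pair $(x,x')$, the two points are distinct, lie in the support of $\mathbb P_X$, and are Lebesgue points of $\eta$ with respect to $\mathbb P_X$.

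Fix such a pair. A training point has label $k$ and falls in the ball of mass $t/n$ around $x$ with probability $(t/n)(\eta_k(x)+o(1))$. The corresponding balls around $x$ and $x'$ are eventually disjoint. By the Poisson limit theorem, the $2C$ variables $T_k(x),T_l(x')$ converge jointly to independent variables. Their distribution functions are $F_{\eta_k(x)}$ and $F_{\eta_l(x')}$, with the limit equal to $\infty$ when the probability is zero.

Terms of Lemma 1 with two equal probabilities vanish, and in all other terms the limit has no tie. By dominated convergence, (3) holds in the limit with
$$\psi(p,q)=p+q-2H(p,q),\qquad H(p,q)=\int_0^\infty\big(pf_pF_q+qf_qF_p\big)\,dt .$$
Use the identity $pf_p=\frac{r-1}tf_p-\partial_tf_p$ and integrate by parts. The boundary terms vanish, leaving
$$H(p,q)=\int_0^\infty\Big(2f_pf_q+\frac{r-1}{t^2}F_pF_q\Big)dt .$$
Since $\nu$ has mass zero, $-\psi[\nu]/8=H[\nu]/4$. Taking expectations proves the formula.

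If the limit is zero, the function $t\mapsto\sum_k\eta_k^re^{-t\eta_k}$ is almost surely equal to one fixed function. By linear independence of exponentials, this function determines the sorted vector $\eta$. ∎

For $r=1$, knowledge of ball masses can be avoided. Score each class by the reciprocal of the rank of its first occurrence among the neighbors of $x$. Top-$K$ then returns the $K$ nearest distinct labels, and average-$K$ returns the labels among a fixed number of neighbors, randomized at the boundary.

The within sum is unchanged. The limiting ranks at distinct inputs are independent and geometric, so each cross term increases from $(p-q)^2/(p+q)$ to $(p-q)^2/(p+q-pq)$. The limiting integrated gain is thus at least that of Theorem 7.

## 8. Conclusion and Future Work

We compared top-$K$ and average-$K$ when both are built from the same noisy probabilities. At one budget, average-$K$ can lose as much as the regret bound permits. Across budgets, we characterized the additive noise laws under which it never loses. For label frequencies, we determined the exact order of its worst mean loss.

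These results explain how average-$K$ can remain ahead with inaccurate scores, but they do not cover trained neural networks, whose errors may be biased and may vary in scale across inputs. Lemma 1 applies to any model and could be used to measure those effects. It also remains open whether the weighted guarantee of Theorem 6 has a counterpart for label frequencies, and whether a better tie-breaking rule removes the term $C/m$ from Theorem 5.
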